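# Time to a Convention in a 2x2 Coordination Game with Adaptive Learning

Claude

*Autonomous unpublished manuscript*

**Coordination Game G**

| | Player B: 0 | Player B: 1 |
|---|---|---|
| **Player A: 0** | $a_{00},b_{00}{}^*$ | $a_{01},b_{01}$ |
| **Player A: 1** | $a_{10},b_{10}$ | $a_{11},b_{11}{}^*$ |

The starred profiles are strict Nash equilibria. Holdahl (2022) proved that error-free adaptive learning in G reaches a convention whenever the sample size $s$ is smaller than the memory $m$. I ask how long this takes, and whether leaving out only one record makes it slow.

Suppose that samples are uniform and that ties are broken by a fair coin. Let $T(m,s)$ be the expected time to a convention from the worst initial state. Then $T(m,s)\ge m$, because a miscoordinated record has to be forgotten. I prove two results for every fixed G.

- **Theorem 1.** There are constants $C$ and $s_0$, depending only on G, such that $T(m,s)\le Cm\log m/\log s$ whenever $s_0\le s<m$.
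- **Theorem 2.** As $m\to\infty$, $T(m,s)=O(m)$ if and only if $s$ grows at least like a positive power of $m$. For each fixed, sufficiently large $s$, the order is $m\log m$.

So omitting a single record gives the best possible order of convergence. It is small samples that are slow. Lemmas 1–6 lead to Theorem 1, and Lemmas 7 and 8 supply the lower bounds in Theorem 2.

Young (1993) introduced the model, and Young (1998) proved convergence in G for $s\le m/2$. The extension to $s<m$ is due to Holdahl (2022); see also Holdahl and van den Nouweland. These proofs prescribe the samples for $O(m)$ periods, which yields a time bound of the form $\binom ms^{O(m)}$. I know of no earlier polynomial bound for this process.

Fast convergence is known in related population models (Kreindler and Young 2013; Oyama, Sandholm and Tercieux 2015) and for majority polling (Cruise and Ganesh 2013; d'Amore et al. 2026). I borrow the idea of amplifying a small random bias from work on majority dynamics. In those models the current action counts form the state. Here the order of the records matters, so play can swing back and forth and spend little time near the mixed equilibrium.

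## Defining the process

Let $\alpha\in(0,1)$ be the probability on B's action 1 that makes A indifferent. Define $\beta\in(0,1)$ in the same way for B.

A state of the process $P^{m,s,0}$ lists the last $m$ action profiles. In each period, each player draws $s$ of the opponent's $m$ records uniformly without replacement and best responds, tossing a fair coin if indifferent. All draws are independent. A *convention* is a state consisting of $m$ copies of $(0,0)$ or $m$ copies of $(1,1)$. Let $\tau$ be the time at which one is reached, so that $T(m,s)$ is the maximum of $E\tau$ over initial states.

"Time $t$" means the end of period $t$. Let $X_t$ and $Y_t$ count the 1s among A's and B's records at time $t$. In the next period A plays 1 with probability $p_t=f(Y_t)$ and B plays 1 with probability $q_t=g(X_t)$, where $f$ and $g$ are nondecreasing. Put $d=m-s\ge1$ and $\omega=d+1$.

Suppose A plays 1 exactly when the sample contains at least $\theta$ ones. Number B's records with the 1s first and consider the $\theta$-th smallest number sampled. This gives

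$$(1)\qquad f(y)=\sum_{i\le y}\pi(i),\qquad \pi(i)=\binom{i-1}{\theta-1}\binom{m-i}{s-\theta}\Big/\binom ms\quad(\theta\le i\le\theta+d).$$

If $\alpha s$ is not an integer, then $\theta=\lceil\alpha s\rceil$. Otherwise $f$ is the average of the two functions with $\theta=\alpha s$ and $\theta=\alpha s+1$. Every statement about $f$ also holds for $g$, with $\beta$ in place of $\alpha$.

The *zone* of $Y$ is $\{y:0<f(y)<1\}$, and the zone of $X$ is defined from $g$. Each is a nonempty interval of at most $\omega$ integers. A count is *low* below its zone and *high* above it. A state is *locked* if both counts are low or both are high. From a locked state both players repeat the same action forever, so a convention follows within $m$ periods.

The letters $c$ and $C$ denote positive constants that depend only on G and may change between occurrences.

I use one standard estimate repeatedly. Let $Z_t\in[0,b]$ be adapted, with conditional mean $z_t$ given the past. Start summing after any stopping time, and fix $x>0$. Each of the inequalities

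$$(2)\qquad \sum Z_t\le 2\sum z_t+x,\qquad\quad \sum Z_t\ge\tfrac12\sum z_t-x$$

holds for all endpoints simultaneously, except with probability at most $e^{-x/b}$. This is the maximal inequality for the supermartingales $\exp\sum(Z_t-2z_t)/b$ and $\exp\sum(z_t/2-Z_t)/b$.

## Proving fast convergence when few records are left out

**Lemma 1.** For each $d\ge1$ there is $\chi=\chi(G,d)>0$ such that, for all large $s$ and every initial state, $\Pr(\tau\le4m)\ge\chi^{4\omega+1}$.

**Proof of Lemma 1.** In (1), $\pi(\theta)\to(1-\alpha)^d$ and $\pi(\theta+d)\to\alpha^d$ as $s\to\infty$. So there is $\chi>0$ such that a player whose opponent's count is in its zone plays each action with probability at least $\chi$. Up to renaming players and actions, an unlocked state falls under one of three cases.

*Case 1: $X$ is high and $Y$ is low.* A plays 0 and B plays 1. Counts move by at most one per period, so within $m$ periods at least one count enters its zone.

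*Case 2: $X$ is in its zone and $Y$ is low.* While $Y$ is low, A plays 0. The initial state therefore determines a period $n\le m$ in which $X$ will become low, unless $Y$ enters its zone earlier. If $Y$ does so, Case 3 applies. Otherwise B plays 0 in period $n$ with probability at least $\chi$, which locks the state.

*Case 3: both counts are in their zones.* Let $n$ be the least integer such that, among the $n$ oldest records, either each player has at least $\omega$ zeros or each player has at least $\omega$ ones. Such an $n\le m$ exists when $s$ is large. Say the alternative with zeros holds. By minimality some player, say B, has at most $\omega$ ones among these $n$ records.

With probability at least $\chi^{4\omega}$, both players play 1 in each of the first $\min(n,2\omega)$ periods, since doing so lowers neither count. If $n\le2\omega$, both counts are then high at time $n$. If $n>2\omega$, then $Y_t\ge Y_0+2\omega-\omega$ is high for $2\omega\le t\le n$. So A plays 1 through period $n$, and $X_n\ge X_0+\omega$ is high too.

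Thus the state is locked by time $3m$ with probability at least $\chi^{4\omega+1}$. $\square$

## Estimating the response probabilities

Define

$$w=\sqrt{md/s},\qquad \nu=\sqrt{1/s+1/d},\qquad L=\log(1/\nu),\qquad \eta=\sqrt\nu,\qquad \psi(r)=\sqrt{\log(1/r)}.$$

The number $w$ is the scale on which $f$ rises from near 0 to near 1. Direct calculation gives

$$w/d=m/(sw)=\nu,\qquad 1/w\le\nu,\qquad w/m\le\nu,\qquad d\le w^2.$$

**In Lemmas 2–6, $\nu$ is assumed to be at most a sufficiently small constant $\nu_0(G)$.** In particular, $s$ and $d$ are both large. The symbol $o(1)$ in those proofs refers to $\nu\to0$.

**Lemma 2.** Let $\sigma(y)=\min(f(y),1-f(y))$.

(a) If $|y-y'|=1$, then $|f(y)-f(y')|\le C/w$. If also $r=\max(\sigma(y),\sigma(y'))\ge\eta$, then
$$|\log\sigma(y)-\log\sigma(y')|\le C\psi(r)/w\le\log2.$$

(b) For integers $0\le k\le w^{3/4}$ and $0\le y\le m-k$,
$$f(y+k)-f(y)\ge c\,k\,\sigma(y)\,\psi(\max(\sigma(y),\eta))/w.$$

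**Proof of Lemma 2.** Fix $\theta=\alpha s+O(1)$ and put $j=y-\theta$. By (1),

$$\frac{\pi(y+1)}{\pi(y)}=\frac{\theta+j}{j+1}\cdot\frac{d-j}{m-\theta-j}=1+\frac{(\theta-1)(d-j)-(j+1)(s-\theta)}{(j+1)(m-\theta-j)}.$$

Both factors in the middle are nonincreasing in $j$, so $\pi$ is log-concave.

Let $z=y-\alpha m$, with $|z|\le wL$. The last numerator is $-sz+O(m)$, and the last denominator is $\alpha(1-\alpha)dm(1+O(\nu L))$. Hence

$$\log\frac{\pi(y+1)}{\pi(y)}=-\frac{z}{\alpha(1-\alpha)w^2}+O(\nu L^2/w).$$

Put $\xi=z/(w\sqrt{\alpha(1-\alpha)})$. Summing shows that on this range $\pi(y)$ is proportional to $(1+o(1))e^{-\xi^2/2}$. By log-concavity, the mass outside the range is at most $C\exp(-L^2/(2\alpha(1-\alpha)))$.

Let $\Phi$ be the normal distribution function, and let $\asymp$ denote equality up to constant factors. Uniformly for $|z|\le wL/2$, it follows that

$$(3)\qquad \sigma(y)=(1+o(1))\Phi(-|\xi|),\qquad f(y+1)-f(y)\asymp\frac{e^{-\xi^2/2}}{w}\asymp\frac{\sigma(y)\psi(\sigma(y))}{w}.$$

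The last step is the usual normal tail estimate. These estimates survive averaging over two values of $\theta$. Since $\sigma(y)\le e^{-cL^2}<\eta$ when $|z|\ge wL/4-1$, part (a) follows from (3) and the unimodality of $\pi$.

For $|z|\le wL/4$, part (b) also follows from (3). Indeed $L\le\log w$, so $e^{-\xi^2/2}$ changes by a factor $1+o(1)$ over $w^{3/4}$ steps.

For the remaining $y$, recall that a log-concave distribution has log-concave distribution and survival functions. So for each $\theta$, both $f(y+k)/f(y)$ and $(1-f(y+k))/(1-f(y))$ are nonincreasing in $y$. This carries the bound $ck\sigma(y)\psi(\eta)/w$ outward from the two ends of the range $|z|\le wL/4$. Averaging over $\theta$ preserves it. $\square$

## Proving that discrepancies multiply

Fix $\kappa=\min(\alpha,\beta,1-\alpha,1-\beta)/20$ and $\ell=\lfloor\kappa m\rfloor$. Define

$$u_t=\min(p_t,1-p_t),\qquad v_t=\min(q_t,1-q_t),$$

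$$D_t=\max(u_t,v_t,\eta),\qquad \mu_t=\min(u_t,v_t)\,\psi(D_t)/w.$$

Thus $u_t$ and $v_t$ are the probabilities of the players' unlikely actions. Call time $t$ *calm* if $D_t=\eta$. A calm time is *coordinated* if the two likely actions agree, and *miscoordinated* otherwise.

The central observation is that $\mu_t$ plays two roles. Up to constants, it bounds from above the speed at which play can leave calm coordination or enter calm miscoordination. It also bounds from below the rate at which differences between two histories multiply. Lemma 3 establishes the first role and Lemma 4 the second.

**Lemma 3.** Let $t_0$ be a finite stopping time. Except with probability at most $e^{-\sqrt w}$, the following holds for all $t_0\le t'<t''$. If either

1) $t'$ is calm and coordinated and $D_{t''}\ge\kappa$, or
2) $D_{t'}\ge\kappa$ and $t''$ is calm and miscoordinated,

then $\sum_{t_0\le t<t''}\mu_t\ge cL$.

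**Proof of Lemma 3.** Put $Z_{t+1}=0$ if $D_t>1/4$. Otherwise let $Z_{t+1}$ be the positive part of $\log(D_{t+1}/D_t)$ if the likely actions at time $t$ agree, and the positive part of $\log(D_t/D_{t+1})$ if they differ.

Suppose they agree and $Z_{t+1}>0$. Then one of the two probabilities, say $u$, has risen to $D_{t+1}$. By Lemma 2(a), $u_t\ge D_t/2$ and $Z_{t+1}\le C\psi(D_t)/w$. For $u$ to rise, B must play A's unlikely action. This is also B's unlikely action.

Suppose they differ and $Z_{t+1}>0$. Then one of the two probabilities, say $u$, was equal to $D_t$ and has fallen. Again $Z_{t+1}\le C\psi(D_t)/w$. For $u$ to fall, B must play A's likely action. This is again B's unlikely action.

In both cases the conditional mean of $Z_{t+1}$ is at most

$$\frac{C\psi(D_t)}{w}\Big(v_t\mathbf 1\{u_t\ge D_t/2\}+u_t\mathbf 1\{v_t\ge D_t/2\}\Big)\le4C\mu_t.$$

Also $Z_{t+1}\le C\psi(\eta)/w\le w^{-1/2}$. By (2), outside an event of probability $e^{-\sqrt w}$, all sums starting at $t_0$ satisfy $\sum Z_{t+1}\le C\sum\mu_t+1$.

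Under 1), consider the stretch from $t'$ to the next time with $D\ge\kappa$. Under 2), consider the stretch from the last time before $t''$ with $D\ge\kappa$ to $t''$. By Lemma 2(a), on either stretch $D\le1/4$ and the likely actions do not change. So $\sum Z_{t+1}\ge\log(\kappa/\eta)=L/2-O(1)$, and the claim follows. $\square$

I now run several copies of the process together. In each period, each player receives one uniform number in $[0,1]$, shared by all copies. In each copy the player plays 1 if this number is below that copy's probability of playing 1. If one state dominates another record by record, it continues to do so. A record on which two ordered copies differ is a *discrepancy*. They have *lead $\delta$* if, for some player, at least $\delta$ of the $\ell$ newest records are discrepancies.

A copy *settles* at time $t$ if it is locked, or if some player has had probability above $1-\kappa$ of one fixed action at each of the $m-4\ell$ consecutive times ending at $t$. I use two consequences of this definition.

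- If a copy lying between two others settles, then one of those two settles as well.
- Until a copy settles, any $m-4\ell$ consecutive times include one with $u_t\ge\kappa$ and one with $v_t\ge\kappa$. This holds because $p_t$ and $q_t$ move by at most $C/w$ per period.

**Lemma 4.** There is $c_1=c_1(G)>0$ with the following property. Suppose two ordered copies have lead $\delta$, for an integer $1\le\delta\le10w^2$. With probability at least $1-\exp(-c\min(\delta,\sqrt w))$, within $2m$ periods either one of them settles or they attain lead $\nu^{-c_1}\delta$.

**Proof of Lemma 4.** Say the initial lead is in A's records. Primes refer to the upper copy, and unprimed quantities to the lower copy. Let $K$ count the discrepancies created in periods $1,\dots,2m$.

*Case 1: $\delta\le\sqrt w$.* Let $\mathcal E$ be the event that the lower copy does not settle by time $2m$ and $K<\nu^{-c_2}\delta$. The constant $c_2\le1/8$ is chosen below. I cover $\mathcal E$ by a few unlikely events, truncating all stopping times at $2m$.

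The initial $\delta$ discrepancies remain in memory through time $m-\ell$. Let $t_1$ be the first time with $v_t\ge\kappa$. On $\mathcal E$, $t_1<m-4\ell$. Put $t_2=t_1+\lfloor cw\rfloor\le t_1+\ell$, with $c$ so small that $v_t\ge\kappa/2$ on $[t_1,t_2]$.

By Lemma 2(b), each period in $(t_1,t_2]$ creates a discrepancy for B with conditional probability at least $c\delta/w$. By (2), there is a constant $c_3\in(0,1/4]$ such that these periods create at least $\delta'=\lceil c_3\delta\rceil$ discrepancies for B, except with probability $e^{-c_3\delta}$. They remain in memory through time $t_1+m$.

Now $X'_t-X_t\ge\delta'$ and $Y'_t-Y_t\ge\delta'$ for $t_2\le t<t_2+\ell$. If none of these times is calm, Lemma 2(b) shows that the conditional probabilities of a discrepancy sum to at least

$$c\delta'\eta\ell/w\ge c\delta\nu^{-1/2}.$$

By (2), this excludes $\mathcal E$ except with probability $\exp(-c\delta\nu^{-1/2})$. So I may suppose that there is a calm time $t_3\in[t_2,t_2+\ell)$. Let $t_4$ be the next time with $v_t\ge\kappa$. On $\mathcal E$, $t_3\le m-2\ell$ and $t_4\le t_1+m-2\ell$.

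Set $(t_0,t^*,k)=(0,t_3,\delta)$ if $t_3$ is miscoordinated, and $(t_0,t^*,k)=(t_2,t_4,\delta')$ if it is coordinated. The next two estimates are applied from both stopping times $0$ and $t_2$, so it does not matter that this choice depends on later play.

First, by Lemma 3, except with probability $2e^{-\sqrt w}$,

$$(4)\qquad \sum_{t_0\le t<t^*}\mu_t\ge cL.$$

Second, let $S_t$ be $k$ plus the number of periods in $(t_0,t]$ that create a discrepancy. Up to time $t^*$ none of the discrepancies counted has been forgotten, so

$$S_t\le(X_t'-X_t)+(Y_t'-Y_t).$$

On $\mathcal E$, $S_t\le\delta+K\le w^{3/4}$. Lemma 2(b), applied to the larger of the two differences, shows that $S$ increases in period $t+1$ with conditional probability at least $cS_t\mu_t$. Apply (2) to $(S_{t+1}-S_t)/S_t\in[0,1/k]$ and use (4). Except with probability $2e^{-c\delta L}$,

$$1+\log(S_{t^*}/k)\ge\sum_{t_0\le t<t^*}\frac{S_{t+1}-S_t}{S_t}\ge cL.$$

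Hence $K\ge k(e^{cL-1}-1)$. This contradicts $\mathcal E$ if $c_2$ is small enough. Therefore, for small $\nu$,

$$\Pr(\mathcal E)\le e^{-c_3\delta}+e^{-c\delta\nu^{-1/2}}+2e^{-\sqrt w}+2e^{-c\delta L}\le e^{-c_3\delta/2}.$$

*Case 2: $\delta>\sqrt w$.* Put $k=\lfloor\sqrt w\rfloor$. Starting from the lower state, add the recent discrepancies $k$ at a time. This produces an ordered chain of copies with $\lfloor\delta/k\rfloor$ adjacent pairs, each having lead $k$. Discrepancies of different adjacent pairs are distinct discrepancies of the original pair.

Apply Case 1 to each adjacent pair. Except with probability $10w^2e^{-c_3k/2}\le e^{-c\sqrt w}$, either an original copy settles or $K\ge\nu^{-c_2}\delta/2$.

In both cases, cover the $2m$ periods by at most $3/\kappa$ blocks of length at most $\ell$. If $K\ge\nu^{-c_2}\delta/2$, some block contains at least $\kappa\nu^{-c_2}\delta/12$ discrepancies of one player. The lemma follows with $c_1=c_2/2$. $\square$

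## Proving that a large lead ends in a convention

**Lemma 5.** If two ordered copies have lead $5\omega$, one of them settles within $m$ periods.

**Proof of Lemma 5.** Say the lead is in A's records, and suppose neither copy settles. Throughout $[0,m-4\ell)$ we have $X_t'-X_t\ge5\omega$. This interval contains a time when $X$ is in its zone and a time when $X'$ is in its zone.

Let $x_0$ be the least element of that zone. At the former time $X\ge x_0$, and at the latter $X<x_0-4\omega$. Between them, $X$ spends at least $4\omega$ consecutive times in $[x_0-4\omega,x_0-1]$.

During this stretch $X$ is low and $X'$ is high, so every period creates a discrepancy for B. After $\omega$ such periods, $Y'-Y\ge\omega$. Then $Y$ is low or $Y'$ is high, so one copy is locked. This is a contradiction. $\square$

Call a state *decided* if it is locked or if, up to renaming players and actions, $X\ge(1-7\kappa)m$ and $f(Y)>1-\kappa$.

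**Lemma 6.** From a decided state, a convention is reached within $Cm(1+(\log m)/s)$ periods with probability at least $1/2$.

**Proof of Lemma 6.** The locked case is immediate. For the other case I first show that

$$(5)\qquad 1-g(X)\le e^{-cs}(m-X)/m\qquad\text{whenever }X\ge(1-12\kappa)m.$$

Let $J$ count the zeros in B's sample. B can play 0 only if $J\ge(1-\beta)s$. Since the draws are exchangeable, this event has probability at most

$$\frac{E[J;\,J\ge(1-\beta)s]}{(1-\beta)s}=\frac{m-X}{(1-\beta)m}\Pr\big(J\ge(1-\beta)s\mid\text{the first draw is }0\big).$$

By Hoeffding (1963), the mean of $n$ draws without replacement from a 0–1 population exceeds its expectation by $a$ with probability at most $e^{-2na^2}$. Since $1-\beta\ge20\kappa$ and $s$ is large, (5) follows. The same bound holds for $f$.

Run the process for $m$ periods, stopping if $X$ falls below $(1-12\kappa)m$. By (5), the expected number of zeros that B plays is at most $me^{-cs}\le se^{-cs}w=o(w)$. By Markov's inequality and Lemma 2(a), $p_t$ stays above $1-2\kappa$ with probability $1-o(1)$. By (2), A then plays at most $5\kappa m$ zeros, except with probability $o(1)$. So with probability $1-o(1)$ there is no stop, and both counts end at or above $(1-5\kappa)m$.

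Continue from there, stopping if either count falls below $(1-12\kappa)m$. Let $W_0\le m$ be the number of zeros now in memory. Let $W_n$ count the zeros played before the stop in the $n$-th subsequent block of $m$ periods. By (5),

$$EW_n\le e^{-cs}(EW_{n-1}+EW_n),\qquad\text{so}\qquad EW_n\le(2e^{-cs})^nm.$$

A stop requires $\sum_{n\ge1}W_n\ge7\kappa m$, which has probability $o(1)$. For $n=\lceil C(1+(\log m)/s)\rceil$, we have $W_n=0$ with probability $1-o(1)$. If there is no stop and $W_n=0$, the state is a convention. $\square$

## Proving the upper bound

**Theorem 1.** For every 2x2 coordination game G there are constants $C$ and $s_0$ with the following property. If $s_0\le s<m$, then from every initial state of $P^{m,s,0}$, with uniform sampling and fair tie-breaking,

$$\Pr\Big(\tau>kC\,\frac{m\log m}{\log s}\Big)\le2^{-k}\qquad(k=1,2,\dots).$$

In particular, $T(m,s)\le2Cm\log m/\log s$.

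**Proof of Theorem 1.** By the Markov property, it suffices to show that from every state a convention is reached within $Cm\log m/\log s$ periods with probability at least $c$. Put $d_0=\lceil2/\nu_0^2\rceil$, and take $s_0\ge d_0$ large.

*Case 1: $d<d_0$.* Apply Lemma 1 to these finitely many values of $d$.

*Case 2: $d\ge d_0$.* Now $\nu\le\nu_0$. Within $m$ periods the process settles or reaches a time with $u_t\ge\kappa$. In the latter event, split it into two copies. In the next period B plays the same action in both, while A plays 1 in the upper copy and 0 in the lower. The copies have lead 1.

Apply Lemma 4 repeatedly, with leads $\delta_0=1$ and $\delta_{n+1}=\lceil\nu^{-c_1}\delta_n\rceil\ge2\delta_n$, until a copy settles or the lead is at least $5\omega$. Since $5\omega\le10w^2$, the lemma applies at every step. Since $L\ge\frac14\log\min(s,d)$, the number of steps is at most

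$$1+\frac{\log(10d)}{c_1L}\le C\,\frac{\log d}{\log\min(s,d)}\le C\,\frac{\log m}{\log s}.$$

It is also at most $C\log w$. So all steps succeed with probability at least

$$\big(1-e^{-c\sqrt w}\big)^{C\log w}\prod_{n\ge0}\big(1-e^{-c2^n}\big)\ge c.$$

By Lemma 5, one of the two copies therefore settles by time $T_1=Cm\log m/\log s$ with probability at least $c$. Each copy has the law of the original process conditioned on A's action at the split, and each of those actions has probability at least $\kappa$. Hence the original process settles by time $T_1$ with probability at least $\kappa c$.

Suppose it settles without being locked, say because A's probability of action 1 has stayed above $1-\kappa$. Apply (2) from every starting time up to $T_1$, for each player and action. Except with probability $4T_1e^{-cm}$, A has played at most $\frac52\kappa m$ zeros in the last $m-4\ell-1$ periods. The state is then decided. The exceptional probability is below $\kappa c/2$ when $s_0$ is large, and Lemma 6 completes the proof. ■

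## Constructing histories that delay a convention

For large $s$ the mixed equilibrium is strongly unstable. To delay a convention, I instead construct histories that stay near pure profiles and pass quickly between them.

Let $F_A(y)$ be the probability that A plays 1 after $s$ independent observations, each equal to 1 with probability $y$. Define $F_B$ likewise. Comparing sampling with and without replacement, and differentiating, gives

$$|f(k)-F_A(k/m)|\le s^2/m,\qquad 0\le F_A'\le s,\qquad|F_A''|\le s^2.$$

A *fluid path* of integer length $N$ is a pair of $s^2$-Lipschitz functions $p,q:[-1,N]\to[0,1]$ such that, for $0\le t\le N$,

$$p(t)=F_A(y(t)),\quad q(t)=F_B(x(t)),\qquad\text{where }x(t)=\int_{t-1}^tp,\quad y(t)=\int_{t-1}^tq.$$

Its *sensitivity* is $\Gamma=\int_0^N\gamma(t)\,dt$, where $\gamma=F_A'(y)+F_B'(x)$. The next lemma is a standard fluid approximation in the manner of Kurtz (1970).

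**Lemma 7.** Let $m\to\infty$ with $s\le m^{1/20}$. Suppose there are fluid paths with $\Gamma+2N\le\frac16\log m$ and with $x(N)$ bounded away from 0 and 1. Then there are initial states from which $\Pr(\tau>Nm)\to1$.

**Proof of Lemma 7.** Choose the initial records so that their partial sums are within 1 of those of $p(k/m)$ and $q(k/m)$, for $-m<k\le0$. Put

$$\Delta_n=|X_n/m-x(n/m)|+|Y_n/m-y(n/m)|.$$

The sum of a player's actions minus their conditional means is a martingale. By Doob's inequality, with probability tending to 1 both players' martingales stay within $m^{3/5}$ of zero through period $Nm$.

Replacing $f,g$ by $F_A,F_B$ and sums by integrals contributes $O(s^2/m)$ to $\Delta_n$. Taylor's theorem then gives, for $n\le Nm$ and large $m$,

$$\Delta_n\le m^{-1/3}+\frac1m\sum_{0\le k<n}\big(\gamma(k/m)+s^2\Delta_k\big)\Delta_k.$$

Since $\gamma$ is $2s^2$-Lipschitz, $m^{-1}\sum_{k<Nm}\gamma(k/m)\le\Gamma+N$. As long as $s^2\Delta_k\le1$ for all $k<n$, Gronwall's inequality gives

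$$\Delta_n\le m^{-1/3}e^{\Gamma+2N}\le m^{-1/6}\le s^{-2}.$$

By induction this holds up to $n=Nm$. Hence $0<X_{Nm}<m$, so $\tau>Nm$. $\square$

**Lemma 8.** For every $N$ there is $C_N=C_N(G)$ such that, for all large $s$, some fluid path of length $N$ has $\Gamma\le C_N\log s$. Along these paths $x(N)\to\beta$ as $s\to\infty$.

**Proof of Lemma 8.** I choose the last unit of the path and solve backward in time.

*Estimating the inverse responses.* The derivative $F_A'$ is a beta density proportional to $y^{\theta-1}(1-y)^{s-\theta}$, or an average of two such densities. Stirling's formula gives the normal approximation with relative error $o(1)$ for $|y-\alpha|\le(\log s)/\sqrt s$. Log-concavity controls the remaining mass, as in Lemma 2.

Consequently, if $r=\min(F_A(y),1-F_A(y))\ge1/s$, then

$$F_A'(y)\asymp\sqrt s\,r\psi(r),\qquad |y-\alpha|\le C\psi(r)/\sqrt s.$$

On this range the first derivative of each log density is $O(\sqrt s\,\psi(r))$, and each higher derivative is $O(s)$. So $|F_A^{(j+1)}|\le C_j(\sqrt s\,\psi(r))^jF_A'$.

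Let $H_A=F_A^{-1}$ and $H_B=F_B^{-1}$. The $k$-th derivative of $H_A$ is a linear combination of terms $(F_A')^{-k}\prod_i(F_A^{(j_i+1)}/F_A')$ with $\sum_ij_i=k-1$. Hence, for $k\ge1$ and $r=\min(z,1-z)\ge1/s$,

$$(6)\qquad |H_A^{(k)}(z)|,\ |H_B^{(k)}(z)|\le\frac{C_k}{\sqrt s\,\psi(r)\,r^k}.$$

*Choosing the last unit.* Fix a smooth function $r_0:[0,\infty)\to(0,\frac12]$ that equals $\frac12$ on $[0,1]$ and $1/(z\sqrt{\log z})$ for $z\ge10$. Let $M\ge1$ be a constant chosen below, and take $s$ so large that $\Lambda=\sqrt s/M\ge1$. On an interval $[0,a]$, with $a\le1$ bounded away from zero, put

$$\zeta(t)=\Lambda t(a-t),\qquad\rho=r_0(\zeta),\qquad\lambda=\Lambda/(1+\zeta).$$

We have $|r_0^{(j)}(z)|\le C_jr_0(z)/(1+z)^j$ and $|\zeta^{(j)}|\le4(1+\zeta)\lambda^j$. Also $r_0(z)\psi(r_0(z))\asymp1/(1+z)$. For large $s$ these facts give

$$(7)\qquad\rho\ge2/s,\qquad\lambda\asymp\frac{\sqrt s\,\rho\,\psi(\rho)}{M},\qquad|\rho^{(k)}|\le C_k\rho\lambda^k,\qquad\int_0^a\lambda\le C\log s,$$

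with constants independent of $M$ and $s$. Moreover $\int_0^a\rho\to0$ as $s\to\infty$, uniformly in $a$.

Divide $[0,1]$ into four intervals, one for each profile $(i,j)\in\{0,1\}^2$. Their lengths are the probabilities of these profiles when A and B play 1 independently with probabilities $\beta'$ and $\alpha'$, where $(\beta',\alpha')$ is near $(\beta,\alpha)$. Define $\rho$ and $\lambda$ on each interval as above. On interval $(i,j)$ put

$$P_0=|i-\rho|,\qquad Q_0=|j-\rho|.$$

These functions are smooth and equal $\frac12$ near the endpoints of all four intervals. Their integrals over $[0,1]$ depend continuously on $(\beta',\alpha')$ and converge uniformly to $(\beta',\alpha')$ as $s\to\infty$. Also $H_B(\frac12)\to\beta$ and $H_A(\frac12)\to\alpha$. By Brouwer's fixed point theorem, for large $s$ I can choose $(\beta',\alpha')$ so that

$$(8)\qquad\int_0^1P_0=H_B(\tfrac12),\qquad\int_0^1Q_0=H_A(\tfrac12).$$

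*Solving backward.* For $0\le n<N$ define

$$P_{n+1}=P_n-\big(H_B(Q_n)\big)',\qquad Q_{n+1}=Q_n-\big(H_A(P_n)\big)'.$$

I claim that, for $0\le n\le N$ and $k\ge1$,

$$|P_n-P_0|,\ |Q_n-Q_0|\le\frac{n\rho}{2N},\qquad|P_n^{(k)}|,\ |Q_n^{(k)}|\le C_{n,k}\,\rho\lambda^k,$$

with $C_{n,k}$ independent of $M$ and $s$.

For $n=0$ this follows from (7). If it holds for $n$, then $\min(Q_n,1-Q_n)\in[\rho/2,3\rho/2]$. The chain rule, (6) and (7) give

$$\big|\big(H_B(Q_n)\big)^{(k)}\big|\le\frac{C'_{n,k}\lambda^k}{\sqrt s\,\psi(\rho)}\le\frac{C''_{n,k}}{M}\,\rho\lambda^{k-1},$$

and likewise for $H_A(P_n)$. The cases $k\ge2$ give the derivative bounds for $n+1$. The case $k=1$ gives the remaining bound, provided $M\ge2N\max_{n<N}C''_{n,1}$. Fix such an $M$.

Define $(p,q)$ on $[N-1-n,N-n]$ as the translate of $(P_n,Q_n)$, for $0\le n\le N$. Every piece equals $(\frac12,\frac12)$ near its ends. So $p$ and $q$ are smooth, with derivatives $O(\sqrt s)$.

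On $[0,N]$ the recursion says that

$$x'(t)=p(t)-p(t-1)=\big(H_B(q)\big)'(t).$$

By (8), $x(N)=H_B(\frac12)=H_B(q(N))$. Thus $x=H_B(q)$ throughout $[0,N]$, and likewise $y=H_A(p)$. So $(p,q)$ is a fluid path, and $x(N)\to\beta$. Finally, by (7),

$$\Gamma\le CN\int_0^1\sqrt s\,\rho\,\psi(\rho)\le CNM\int_0^1\lambda\le C_N\log s.\qquad\square$$

## Determining when the time is linear

**Theorem 2.** Fix any 2x2 coordination game G, and consider $P^{m,s,0}$ with uniform sampling and fair tie-breaking.

(a) For any sample sizes $1\le s(m)<m$,
$$T(m,s(m))=O(m)\quad\text{if and only if}\quad\liminf_{m\to\infty}\frac{\log s(m)}{\log m}>0.$$

(b) For each fixed, sufficiently large $s$, $T(m,s)=\Theta(m\log m)$, with constants depending on G and $s$.

**Proof of Theorem 2.** Theorem 1 gives sufficiency in (a) and the upper bound in (b).

For necessity in (a), take a subsequence on which $\log s/\log m\to0$ and on which $s$ either tends to infinity or is constant. It suffices to show, for each fixed $N$, that $\Pr(\tau>Nm)\to1$ from suitable initial states.

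*Case 1: $s\to\infty$.* The paths of Lemma 8 have $\Gamma\le C_N\log s=o(\log m)$, so Lemma 7 applies.

*Case 2: $s$ is constant.* Start with each player's records alternating between 0 and 1. Divide time into blocks of $\lfloor m/2\rfloor$ periods. Suppose each player used each action in at least a fraction $a>0$ of one block. Throughout the next block, for large $m$, each of the two unanimous samples has probability at least $(a/4)^s$. By (2), with probability tending to 1, each player uses each action in at least a fraction $(a/4)^s/4$ of that block. Induction over $3N$ blocks proves the claim.

For the lower bound in (b), take $s$ so large that the thresholds in (1) satisfy $2\le\theta\le s-1$ for both players. Then $F_A\circ F_B$ fixes 0 and 1 and has derivative zero at both points. It therefore has a fixed point $x^*\in(0,1)$. The constants $p=x^*$ and $q=F_B(x^*)$ form a fluid path of any length $N$, with $\Gamma\le2sN$. Apply Lemma 7 with $N=\lfloor\log m/(12(s+1))\rfloor$. ■

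Note: some lower limit on $s$ is needed in Theorem 1. Let $n_t$ be the number of players who play 1 in period $t$. When $s=1$, the sum $\sum_{j=0}^{m-1}(1-j/m)n_{t-j}$ is a martingale whose increments have conditional variance at most $1/2$. Starting from $m$ copies of $(1,0)$, it must move from $(m+1)/2$ to either $0$ or $m+1$. Hence $T(m,1)\ge(m+1)^2/2$.

I have not determined the exact order of $T(m,s)$ for small fixed $s$, or when $s\to\infty$ with $\log s=o(\log m)$. In the latter range, the proofs above show that it grows faster than $m$ and is at most of order $m\log m/\log s$.

## References

Cruise, J. and A. Ganesh (2013). Probabilistic consensus via polling and majority rules. arXiv:1311.4805.

d'Amore, F., J. Rybicki, N. Shimizu, T. Shiraga and R. Vacus (2026). Nearly-optimal time-sample trade-off in consensus dynamics. arXiv:2610.40562.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

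Holdahl, E. (2022). Convergence to a convention in a 2x2 coordination game with adaptive learning. Manuscript, University of Oregon.

Holdahl, E. and A. van den Nouweland. Minimally incomplete sampling and convergence of adaptive play in 2×2 games.

Kreindler, G. E. and H. P. Young (2013). Fast convergence in evolutionary equilibrium selection. *Games and Economic Behavior* 80, 39–67.

Kurtz, T. G. (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. *Journal of Applied Probability* 7, 49–58.

Oyama, D., W. H. Sandholm and O. Tercieux (2015). Sampling best response dynamics and deterministic equilibrium selection. *Theoretical Economics* 10, 243–281.

Young, H. P. (1993). The evolution of conventions. *Econometrica* 61, 57–84.

Young, H. P. (1998). *Individual Strategy and Social Structure*. Princeton University Press.
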